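# The Instance Optimality of the Chord Rule for Approximating Convex Functions in the $p$-th Mean

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**The Instance Optimality of the Chord Rule for Approximating Convex Functions in the $p$-th Mean.** The Sandwich algorithm encloses a convex function with bounded slopes between chords and one-sided tangents, and it repeatedly splits the interval with the largest error. In the maximum norm, each of its four classical partition rules can be arbitrarily worse than the best partition for the given function. We show that in the $L^p$ norm, $1\le p<\infty$, exactly one of them is free of this defect, namely the chord rule.

For every function and every $N\ge2$, its error is at most five times that of the best Sandwich approximation with $N$ intervals after $3N-4$ iterations if $p=1$, and after $(\lceil p\rceil+2)N-5$ iterations if $p>1$. These numbers are exact: with one iteration less, the ratio of the errors is unbounded. For $p=1$, where the error is an area, no deterministic algorithm that probes the function by prescribing slopes can guarantee a bounded ratio with fewer probes.

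**Die Instanzoptimalität der Sehnenregel bei der Approximation konvexer Funktionen im $p$-ten Mittel.** Wir messen den Fehler des Sandwich-Algorithmus in der $L^p$-Norm, $1\le p<\infty$. Für jede konvexe Funktion mit beschränkter Steigung erreicht die Sehnenregel nach $3N-4$ Schritten ($p=1$) bzw. $(\lceil p\rceil+2)N-5$ Schritten ($p>1$) bis auf den Faktor 5 den Fehler der besten Sandwich-Approximation mit $N\ge2$ Intervallen. Mit einem Schritt weniger genügt kein konstanter Faktor. Für die drei anderen klassischen Regeln gibt es keine derartige Garantie.

*Mathematics subject classification:* 41A15, (52A10, 52A27, 65D15, 68W40)

*Key words and phrases:* Sandwich algorithm, chord rule, competitive ratio, piecewise linear convex approximation.

## 1 Introduction

Let $h\colon[a,b]\to\mathbb R$ be a convex function whose one-sided derivatives $h^+(a)$ and $h^-(b)$ are finite. We make this assumption throughout the paper. Over an interval $[x,y]$, the graph of $h$ lies in the triangle formed by the chord and the tangents with slopes $h^+(x)$ and $h^-(y)$. A partition of $[a,b]$ therefore gives an upper and a lower piecewise linear bound for $h$, a *Sandwich approximation*.

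We fix $1\le p<\infty$, and we define the *error* of the approximation as the $L^p$ distance between the two bounds. For $p=1$ this is the area between them. By $\mathrm{OPT}_N$ we denote the infimum of the error over all partitions into $N$ intervals.

The *Sandwich algorithm* begins with the single interval $[a,b]$. In each iteration it splits an interval that contributes most to the error, and it stops if the error becomes zero. Rote [1992] analyzed four rules for choosing the new point:

(i) *Interval bisection* takes the midpoint.

(ii) *Slope bisection* takes a point with a supporting line of slope $(h^+(x)+h^-(y))/2$.

(iii) *The maximum error rule* takes the abscissa where the two tangents cross.

(iv) *The chord rule* takes a point with a supporting line parallel to the chord.

In section 6 of that paper, Rote asked whether some rule is close to optimal for each individual function: are there constants $c$ and $d$ such that $dN$ iterations always bring the error down to $c$ times the best error with $N$ intervals? His error was the maximum vertical distance, and for this error he showed that all four rules fail.

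We ask whether this failure is due to the rules or to the norm. For the first three rules it persists for every $p$. For the chord rule it occurs only at $p=\infty$. We set

$$k=\lceil p\rceil,\qquad m_p(N)=\begin{cases}3N-4,&\text{for }p=1,\\ (k+2)N-5,&\text{for }p>1.\end{cases}$$

Our main result is that, for all $N\ge 2$, the chord rule has an error of at most $5\cdot\mathrm{OPT}_N$ after $m_p(N)$ iterations, whereas after $m_p(N)-1$ iterations no constant can take the place of 5. Thus the smallest possible $d$ is exactly $\lceil p\rceil+2$. The algorithm does not need to know $N$.

**Motivation of the problem.** A worst-case rate like $O(1/N^2)$ says little about a function that is almost a polygon with few sides. If every evaluation requires the solution of an optimization problem, as for the trade-off curve of a bicriteria problem, we want an easy function to be finished quickly. The area is a natural error in this situation, since it measures the set of objective values whose attainability is undecided. It is also the width of the resulting enclosure of $\int_a^b h$.

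**Previous and related results.** The closest work is that of Daskalakis, Diakonikolas, and Yannakakis [2016]. For approximating a convex curve of length $L$ within Hausdorff distance $\varepsilon$, they showed that the chord rule exceeds the optimal number of points by a worst-case factor of $\Theta(\log(L/\varepsilon)/\log\log(L/\varepsilon))$. They also showed that every algorithm which prescribes slopes loses a factor of $\Omega(\log\log(L/\varepsilon))$, and they obtained analogous results for a multiplicative distance. In the other direction, the chord rule reconstructs a polygon exactly in a number of steps that is linear in the number of vertices (Eisner and Severance [1976]). Our upper bound can be read as a stable version of this fact.

Bounds in the $L^p$ norm for the worst function in a class of convex functions were given by Guérin, Marcotte, and Savard [2014] and by Bonito et al. [2026]. Mirebeau and Cohen [2012] proved that a greedy bisection of triangles is asymptotically optimal for smooth, strictly convex functions. For monotone functions, Gaillard, Gerchinovitz, and de Montbrun [2023] analyzed a greedy algorithm that is optimal in $L^p$ for each function, up to logarithmic factors. Our bound has no logarithmic factor, and it requires neither smoothness nor large $N$.

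**Overview of the paper.** Section 2 collects some facts about single intervals and about the order of the splits. The upper bound is proved in section 3, and the matching examples are constructed in section 4. Section 5 transfers the upper bound to plane figures. In section 6 we turn to the other three rules and to arbitrary algorithms that prescribe slopes. Section 7 lists some open questions.

## 2 The weight of an interval and the order of the splits

For $I=[x,y]$, let $s(x,y)$ be the slope of the chord, and let $\varepsilon(I)$ be the largest vertical extent of the triangle over $I$. The *weight* of $I$ is

$$w(I)=|I|\cdot\varepsilon(I)^p .$$

A partition with total weight $S$ has the error $(S/(p+1))^{1/p}$. It is therefore enough to compare total weights.

For $x\ne y$, let $D(x,y)$ be the vertical distance at $x$ between $h$ and its tangent at $y$, where we take the one-sided tangent on the side facing $x$. If $h$ is piecewise linear and its slope jumps by $j(z)$ at the breakpoint $z$, then

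$$D(x,y)=\sum_{z\text{ strictly between }x\text{ and }y} j(z)\,|z-x| . \tag{1}$$

**Lemma 1** *Let $I=[x,y]$, and let $\bar h$ be the chord over $I$.*

(a) *With $\mu=\min\{D(x,y),D(y,x)\}$ we have $\mu/2\le\varepsilon(I)\le\mu$.*

(b) *If $I'\subseteq I$ then $\varepsilon(I')\le\varepsilon(I)$. Non-overlapping subintervals of $I$ have total weight at most $w(I)$.*

(c) *If $\ell'$ and $\ell$ are supporting lines at $x$ and $y$, and $t\in I$, then*
$$\varepsilon(I)\le\max\{\bar h(t)-\ell'(t),\ \bar h(t)-\ell(t)\}.$$

*Proof:* If $h$ is not linear on $I$, intersecting the tangents gives $1/\varepsilon(I)=1/D(x,y)+1/D(y,x)$. This implies (a). The triangle over $I'$ is contained in the triangle over $I$, which gives (b). For (c), note that the lower bound lies above $\ell'$ and $\ell$ on $I$, that $\bar h-\ell'$ is nondecreasing, and that $\bar h-\ell$ is nonincreasing. ■

The next lemma is classical for $p=1$.

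**Lemma 2** *Suppose that the chord rule splits $I$ into $I_1$ and $I_2$, at a point whose vertical distance from the chord is $H$. Then $\varepsilon(I_1),\varepsilon(I_2)\le H$, and*
$$w(I_1)+w(I_2)\le w(I)/4 .$$

*Proof:* Write $H=\theta\,\varepsilon(I)$. The two new triangles lie between the chord and the parallel supporting line, which gives the first claim.

The supporting line meets the old triangle in a segment of horizontal extent $(1-\theta)|I|$, and the new point divides this segment into two parts. Joining each part to the corresponding end of the chord, we get two triangles that contain the new ones. Comparing areas yields $|I_1|\varepsilon(I_1)+|I_2|\varepsilon(I_2)\le H(1-\theta)|I|$. Hence
$$w(I_1)+w(I_2)\le H^p(1-\theta)|I|=\theta^p(1-\theta)\,w(I)\le w(I)/4.\qquad ■$$

If the supporting line touches $h$ along a segment, the chord rule may choose any of its points. We regard these choices as fixed. The intervals that can be obtained by repeated splitting then form a binary tree, the *chord tree*. Intervals of weight 0 are not split.

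The following lemma allows us to analyze any convenient order of the splits instead of the order taken by the algorithm. It is a simple instance of near-best tree approximation (cf. Binev and DeVore [2004]).

**Lemma 3** *If some sequence of at most $m$ splits in the chord tree leads to a partition of total weight $S$, then the Sandwich algorithm with the chord rule has total weight at most $4S/3$ after $m$ iterations.*

*Proof:* We may assume that the algorithm has not stopped. Let $T$ and $G$ be the sets of intervals that are split by the given sequence and by the algorithm. Then $|T\setminus G|\le|G\setminus T|$.

Every member of $G$ had the largest weight at the time when it was split. It therefore weighs at least as much as any final interval of the algorithm. Those final intervals which belong to $T$ lie in $T\setminus G$, and so their total weight is at most that of $G\setminus T$.

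The remaining final intervals and the members of $G\setminus T$ are distinct nodes outside $T$. Every node outside $T$ is an interval of the given partition or a descendant of one. By lemma 2, all these nodes together weigh at most $S(1+\frac14+\frac1{16}+\cdots)$. ■

## 3 The chord rule

The chord rule loses time when it approaches a corner of the function from one side, placing point after point on a part that is almost straight. The following lemma shows that $\lceil p\rceil$ such steps are enough.

We call an interval $J=[t,t']$ *flat at $t$* if $D(t',t)\le2\varepsilon(J)$, and *flat at $t'$* if $D(t,t')\le2\varepsilon(J)$. By lemma 1(a), every interval is flat at one of its ends at least.

**Lemma 4** *Let $J=[t,t']$, $\delta=\varepsilon(J)$, $r\ge1$, and*
$$x<t<y_r<\dots<y_1<y_0\le t'.$$
*For $i=1,\dots,r$, let $\ell_i$ be a supporting line at $y_i$ with slope $\sigma_i\le s(x,y_{i-1})$. Let $\bar h$ be the chord over $[x,y_r]$, and set $L=y_r-x$ and $W=\bar h(t)-\ell_r(t)$. Then:*

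(a) *$h(t)-\ell_r(t)\le\delta$ and $LW\le\delta|J|$.*

(b) *If $r\ge p$, or if $J$ is flat at $t$, then $LW^p\le3^{p-1}w(J)$.*

*Proof:* By translating and subtracting a linear function we may assume that $t=0$ and $h(0)=h(y_0)=0$. Then $-\delta\le h\le0$ on $[0,y_0]$, and $A:=h(x)\ge0$. We write $u=-x$. The assumption on the slopes and the inequality $\ell_i(0)\le h(0)$ give

$$-\sigma_i\ge\frac{A}{y_{i-1}+u},\qquad -\sigma_i\,y_i\le\delta,\qquad\text{for }i=1,\dots,r. \tag{2}$$

In particular $\sigma_r\le0$, and so $h(0)-\ell_r(0)=-h(y_r)+\sigma_ry_r\le\delta$.

We have $W=(\sigma_r-s(x,y_r))\,y_r$ and $-s(x,y_r)\le(A+\delta)/L$, where $L=y_r+u$. Using both parts of (2), we obtain

$$LW\le\delta y_r+\frac{Ay_r}{y_{r-1}+u}\,(y_{r-1}-y_r)\le\delta y_r+\delta(y_{r-1}-y_r)=\delta y_{r-1}. \tag{3}$$

This proves (a).

If $W\le3\delta$, then (b) follows from (3) by multiplying with $W^{p-1}$. So let $W>3\delta$. Since $\sigma_r\le0$ and $y/(y+u)$ increases with $y$, we have

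$$W-\delta\le\frac{Ay_r}{y_r+u}\le\frac{Ay_{i-1}}{y_{i-1}+u}\le-\sigma_i\,y_{i-1},\qquad\text{for }i=1,\dots,r. \tag{4}$$

If $J$ were flat at $0$, the case $i=1$ would give
$$W-\delta\le-h^+(0)\,y_0=D(y_0,0)\le D(t',0)\le2\delta,$$
which we have excluded. Thus $r\ge p$. From (4) and (2) we get $(W-\delta)y_i\le\delta y_{i-1}$, and hence $y_i\le(3\delta/W)\,y_{i-1}$. Since $3\delta/W<1$, it follows that $y_{r-1}\le(3\delta/W)^{p-1}|J|$. Now (3) yields
$$LW^p\le\delta\,y_{r-1}W^{p-1}\le3^{p-1}\delta^p|J|.\qquad ■$$

We will also use the mirror image of this lemma.

**Theorem 1** *Let $h$ be a convex function on $[a,b]$ with finite $h^+(a)$ and $h^-(b)$, let $1\le p<\infty$, and let $N\ge2$. After $m_p(N)$ iterations of the Sandwich algorithm with the chord rule, the $L^p$ distance between the upper and the lower bound is at most $5\cdot\mathrm{OPT}_N$, no matter how ties are broken.*

*Proof:* Take any partition into $N$ intervals, with total weight $S$. We call its intervals *cells* and its $n=N-1$ inner partition points *knots*. An interval $I$ is *settled* if it has no knot in its interior, or if

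$$w(I)\le\tfrac13\,4^p\,w(J)\quad\text{for some cell $J$ that intersects $I$.} \tag{5}$$

Starting from $[a,b]$, we split unsettled intervals by the chord rule as long as there are any. We shall show that this takes at most $m_p(N)$ splits.

*Three kinds of splits.* Suppose that an interval with the interior knots $t_i<\dots<t_j$ is split at $z$. If $z\ge t_j$, we call the split a *right cut of $t_j$*. Otherwise, if $z\le t_i$, it is a *left cut of $t_i$*. In the remaining case it is a *separation*.

A separation places the first partition point into one of the $n-1$ closed cells between two knots. Hence there are at most $n-1$ separations.

*Allowances.* Every knot $t$ gets a left allowance $\lambda(t)$ from the cell on its left and a right allowance $\rho(t)$ from the cell on its right. A cell between two knots selects an end at which it is flat. It gives the allowance 1 to this end and the allowance $k$ to the other end. The first and the last cell give the allowance $k$ to their only knot. The sum of all allowances is $(n-1)(k+1)+2k$.

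*Claim.* Let $I=[x,y]$ be an interval of our process that contains the knot $t$ in its interior. Suppose that it has arisen after $l$ left cuts and $r\ge\rho(t)$ right cuts of $t$.

(i) If $l\ge1$, then $I$ is settled.

(ii) If $I$ undergoes another right cut of $t$, at the point $z$, then $[x,z]$ is settled.

The same holds with left and right exchanged.

To prove the claim, let $J=[t,t']$ be the cell to the right of $t$. Let $y_0$ be the right end of the interval in which the first right cut of $t$ was made. Since $t$ was its last interior knot, $y_0\le t'$. From then on, the right end of the interval containing $t$ changes only by right cuts of $t$. Let these be made at $y_1>\dots>y_r=y$.

The supporting line at $y_i$ has the slope $s(x',y_{i-1})$ for some $x'\le x$, and this is at most $s(x,y_{i-1})$. Thus lemma 4 applies, and by the choice of $\rho(t)$ we get
$$LW^p\le3^{p-1}w(J).$$

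In case (ii) we have $z\ge t$, and lemma 2 gives
$$\varepsilon([x,z])\le\bar h(z)-h(z)\le\bar h(z)-\ell_r(z)\le W.$$
Hence $[x,z]$ satisfies (5).

In case (i), let $J'$ be the cell to the left of $t$, and let $\delta'=\varepsilon(J')$. Let $\ell'$ be the supporting line at $x$ from the last left cut, and set $V=\bar h(t)-\ell'(t)$. The mirror image of lemma 4(a) gives
$$LV\le\delta'|J'|\qquad\text{and}\qquad V\le\bar h(t)-h(t)+\delta'\le W+\delta' .$$
If $V\le4\delta'$, then $LV^p\le4^{p-1}w(J')$. Otherwise $V\le4W/3$, and $LV^p\le\frac13 4^pw(J)$. Since $\varepsilon(I)\le\max\{V,W\}$ by lemma 1(c), the interval $I$ satisfies (5). This proves the claim.

*The number of cuts.* Consider the numbers $l$ and $r$ immediately before some cut of $t$, and write $\lambda=\lambda(t)$, $\rho=\rho(t)$. The claim leaves three possibilities:

- $l=0$ and $r\le\rho$;
- $r=0$ and $l\le\lambda$;
- $1\le l\le\lambda-1$ and $1\le r\le\rho-1$.

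Therefore $t$ has at most $1+\max\{\lambda,\rho,\lambda+\rho-2\}$ cuts. This number is at most $\lambda+\rho$, and it is $\lambda+\rho-1$ if both allowances are at least 2. For $k\ge2$ the latter happens at some knot, because $n+1$ allowances of size $k$ are distributed over $n$ knots.

Including the separations, we have at most $(n-1)(k+2)+2k=(k+2)N-4$ splits, and one less if $k\ge2$. This is $m_p(N)$.

*The final weight.* The final intervals without an interior knot lie inside cells, and by lemma 1(b) they weigh at most $S$ together. The others satisfy (5). A cell intersects at most two of them, since such an interval must contain a left neighborhood of the cell's left end or a right neighborhood of its right end. Thus the final weight is at most $(1+\frac23 4^p)S$.

By lemma 3, the weight reached by the Sandwich algorithm after $m_p(N)$ iterations is at most
$$\tfrac43\left(1+\tfrac23\,4^p\right)S\le\tfrac{11}9\,4^pS\le5^pS .$$
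We take $p$-th roots and the infimum over all partitions. ■

The factor 5 can be traded for more iterations. We can also compare with approximations that need not provide a lower bound.

**Corollary 1** *Let $h$ and $p$ be as in theorem 1, and let $N\ge1$.*

(a) *After $10(\lceil p\rceil+2)N$ iterations, the error of the chord rule is at most $\mathrm{OPT}_N$.*

(b) *After $2(\lceil p\rceil+2)N$ iterations, it is at most $5\|g-h\|_p$, where $g$ is the piecewise linear interpolant of $h$ on any partition into $N$ intervals.*

*Proof:* Consider an interval $I$ of the given partition, and let $H\le\varepsilon(I)$ be the maximum of the concave function $f=\bar h-h$ on $I$. We may assume $H>0$.

For (a), cut $I$ at a maximum point of $f$ and at the eight points where $f=jH/5$, $j=1,\dots,4$. On each of the ten parts, $f$ is monotone and varies by $H/5$. By lemma 1(a), each part has $\varepsilon\le H/5$. Hence $\mathrm{OPT}_{10N}\le\mathrm{OPT}_N/5$.

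For (b), cut $I$ only at a maximum point. By lemma 2 the two parts weigh at most $|I|H^p$ together, and by concavity $|I|H^p\le(p+1)\int_If^p$. Hence $\mathrm{OPT}_{2N}\le\|g-h\|_p$.

In both cases theorem 1 completes the proof. ■

## 4 The number of iterations cannot be reduced

Our examples are piecewise linear, and we compute their errors by (1) and lemma 1(a). Their main ingredient is a *tail* which delays the chord rule by $k-1$ steps. It is a short relative of the chains used by Rote [1992] and by Daskalakis, Diakonikolas, and Yannakakis [2016].

**Lemma 5** *Let a piecewise linear convex function on $[x,1]$ be given, where $x<0$ and $0<A:=D(x,1)\le\kappa-1$. Prolong its last piece up to $Y=R^{k-1}$, and insert breakpoints with the jumps $\kappa/R^{j+1}$ at the points $R^j$, $j=0,\dots,k-2$. Then*
$$D(x,Y)=A+O(1/R),\qquad D(0,Y)=D(0,1)+(k-1)\kappa/R .$$
*For large $R$, the chord rule splits $[x,R^{j+1}]$ at $R^j$, for $j=0,\dots,k-2$. The $O$-constant and the required size of $R$ depend only on $x$, $\kappa$, and $k$.*

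(For $k=1$ the function is not changed.)

*Proof:* The two equations follow from (1). Consider the line through the piece to the left of $R^j$. At $x$, the function lies $A+O(1/R)$ above this line, and at $R^{j+1}$ it lies $\kappa(1-1/R)$ above it. The second distance is the larger one. Thus the chord has a larger slope than the piece to the left of $R^j$. It has a smaller slope than the piece to the right of $R^j$, which is the last piece of the interval. ■

**Theorem 2** *For all $1\le p<\infty$, $N\ge2$, and $c>0$, there is a piecewise linear convex function for which every sequence of fewer than $m_p(N)$ splits by the chord rule leaves an error greater than $c\cdot\mathrm{OPT}_N$.*

*Proof:* Fix $0<\eta\le1/10$, and call an interval *heavy* if its weight is at least $3^{-p}$. We construct a function with a partition into $N$ cells of weight at most $2(4\eta)^p$ each, whose chord tree has at least $m_p(N)$ heavy nodes. After fewer than $m_p(N)$ splits, one of these nodes is still contained in an interval of the current partition. The theorem then follows by taking $\eta$ small.

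We use two kinds of building blocks, which depend on a large parameter $R$.

*Blocks of the first kind.* Let $K\ge1$. On $[-1,1]$, take a function with the slopes $-1,0,K,3K$ and the breakpoints $-1+\eta$, $0$, $1/R$. Its chord has the slope $(3K-2K/R-\eta)/2$, which lies strictly between $K$ and $3K$. So the chord rule splits at $1/R$.

The interval $[-1,1/R]$ is heavy, since both of its $D$-values are at least $1-\eta$. We attach a tail with $\kappa=5K$. The chord tree now contains the $k+1$ heavy nodes $[-1,R^j]$, $j=-1,\dots,k-1$. Moreover, $D(-1,0)=\eta$ and $D(0,1)=2K/R$.

*Blocks of the second kind* (for $k\ge2$). Take $|\xi|$ on $[-1,1]$, and attach the mirror image of a tail on the left, with $\kappa=3$ and a parameter $R_0$. Its left end is $x=-R_0^{k-1}$, and
$$w([x,0])\le R_0^{k-1}(3k/R_0)^p.$$
Since $k-1<p$, we can fix $R_0$ so large that this is at most $\eta^p$. Then we attach a tail on the right, with $\kappa=D(x,1)+1$ and the parameter $R$. The chord rule needs $2(k-1)$ steps to arrive at the heavy interval $[-1,1]$. Thus there are $2k-1$ heavy nodes.

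In both cases the block is defined on $[x,Y]$, where $Y=R^{k-1}$ and $x$ does not depend on $R$. It has the following properties:

- $w([x,0])\le\eta^p$.
- $D(0,Y)=C/R$, where $C>0$ does not depend on $R$.
- $A_R:=D(x,Y)$ is continuous in $R$ and has a finite positive limit as $R\to\infty$.

*Joining the blocks.* We prove the following statement by induction on $n\ge1$.

> For every $K\ge1$ there is a function on some interval $[-1,b]$, with $n$ knots of which the first is 0, such that all cells weigh at most $2(4\eta)^p$ and the chord tree has at least $(k+2)n-1$ heavy nodes. Its only breakpoint in $(-1,0)$ is $-1+\eta$, with jump 1, and $D(b,-1)\ge K$.

For $n=1$ we take a block of the first kind. Its second cell weighs at most $R^{k-1}(C/R)^p$, which is small enough for large $R$. The jump $K$ at 0 ensures $D(b,-1)\ge K$.

For the step from $n$ to $n+1$, we take a block of the first kind with the required value of $K$. We also take a function $f$ with $n$ knots for which $B:=D(b,-1)$ is very large. We determine $R$ and $\Lambda$ from
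$$B=\eta RA_R/C,\qquad \Lambda=(\eta R/C)^p .$$
By continuity the first equation has a solution, and $R$ becomes arbitrarily large with $B$. Since $k-1<p$, we may assume that $Y\le\eta\Lambda$.

We stretch $f$ horizontally by the factor $\Lambda$ and vertically by the factor $\Lambda^{-1/p}$. We translate it so that it starts at $Y$, and we add a linear function so that it continues the block with the same value and slope. These operations preserve the weights and commute with the chord rule.

The left end of the combined function lies $A_R$ above the tangent at $Y$. The right end lies $\Lambda^{-1/p}B=A_R$ above it. Thus this tangent is parallel to the chord. Finally we insert a breakpoint at $Y$ with the jump $\gamma=C/(RY)$. This increases the slope of the chord by an amount strictly between 0 and $\gamma$, and so the first split must occur at $Y$. The root and the block together contribute $k+2$ new heavy nodes.

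As knots we take 0 and the images of the knots of $f$. The only cell that remains to be checked is $[0,Y+\Lambda]$. Using (1) and $C/R=\eta\Lambda^{-1/p}$, we get
$$D(0,Y+\Lambda)=\frac CR+\gamma Y+\Lambda^{-1-1/p}(Y+\eta\Lambda)\le4\eta\Lambda^{-1/p}.$$
The length of this cell is at most $2\Lambda$, and so its weight is at most $2(4\eta)^p$. The last two properties of the statement are provided by the new block. This completes the induction.

For $p=1$, the case $n=N-1$ gives $3N-4$ heavy nodes. For $p>1$ we use a block of the second kind in the last step, or as the only block if $N=2$. The arguments about the cells and the first split used only the three common properties of the blocks. We get $(k+2)(N-2)+2k-1=m_p(N)$ heavy nodes. ■

## 5 Convex plane figures

Finitely many boundary points of a convex figure $P$ determine an inner approximation, their convex hull, and an outer approximation, the intersection of all supporting halfplanes at these points. We measure the error by the area between the two.

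As in Rote [1992], we start with points where $P$ touches the four sides of its axis-parallel bounding rectangle. The region between the two polygons then consists of triangles. In each iteration we apply the chord rule to a triangle of largest area.

**Theorem 3** *Let $P$ be a compact convex plane figure with nonempty interior, and let $N\ge3$. After $3N$ iterations, the area between the inner and the outer polygon is at most five times the corresponding area for any $N$ boundary points.*

*Proof:* We add the starting points to the $N$ given points. This does not increase their error. The starting points cut the boundary into at most four arcs. In coordinates turned by an odd multiple of $45^\circ$, each arc is the graph of a convex function with slopes in $[-1,1]$. Neither the chord rule nor the weight for $p=1$, which is twice the area of the triangle, depends on the rotation.

If an arc has $n\ge1$ of the given points in its interior, the process in the proof of theorem 1 settles it with at most $3n-1$ splits. If it has none, it is already settled. Thus at most $3N$ splits are made. The proof of lemma 3 applies without change to several trees, and the final estimate of theorem 1 gives the factor 5. ■

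## 6 Comparison with other rules

**The other three classical rules.** A single family of functions defeats all of them, even when they are combined.

**Theorem 4** *For all $1\le p<\infty$, $M\ge1$, and $c>0$, there is a convex function for which any $M$ splits by interval bisection, slope bisection, and the maximum error rule, in any combination, leave an error greater than $c\cdot\mathrm{OPT}_2$.*

*Proof:* Let $0<\eta\le1$, and define $z_0=0$ and $z_{j+1}=z_j+2e^{z_j}/\eta$. Choose $K$ so large that $z_M/K\le1/2$ and $\eta Ke^{-z_M}\ge8$. We consider
$$h(\xi)=\max\{1-\xi,0\}+\eta e^{-K\xi},\qquad 0\le\xi\le2^{M+1}.$$
With a knot at 1, both cells have $\varepsilon\le\eta$, and their total weight is at most $2^{M+1}\eta^p$.

We claim that after $j\le M$ splits there is an interval $[x,y]$ with $x\le z_j/K$ and $y\ge2^{M+1-j}$. Suppose that $j<M$ and this interval is split next. Put $\mu=\eta Ke^{-Kx}\ge8$.

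- For interval bisection, the left part has the required property.
- Slope bisection looks for a slope below $-\mu/2$. The slope at $x+1/K$ is $-1-\mu/e>-\mu/2$. Thus the new point lies to the left of $x+1/K\le z_{j+1}/K$, and we take the right part.
- For the maximum error rule, note that the tangent at $y$ is positive on $[x,y]$. The tangent at $x$ is negative at $x+2/\mu\le z_{j+1}/K$, because $h(x)\le2$. The tangents cross to the left of this point, and again we take the right part.

After $M$ splits, some interval therefore contains $[1/2,3/2]$, and its weight is at least $4^{-p}$. It remains to take $\eta$ small. ■

**Arbitrary algorithms that prescribe slopes.** Such an algorithm is given the values and the one-sided derivatives at $a$ and $b$. In each *probe* it names a slope. It is told some point where the supporting line with this slope touches $h$, together with the value and the one-sided derivatives there. If there are several such points, it has no control over the choice. Its result is the Sandwich approximation determined by the points it has received.

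**Theorem 5** *Let $1\le p<\infty$, $N\ge2$, and $c>0$. For every deterministic algorithm of this kind there are a convex function and correct answers to the probes for which the error after $3N-5$ probes is greater than $c\cdot\mathrm{OPT}_N$. In particular, for $p=1$ no such algorithm guarantees a bounded ratio earlier than the chord rule.*

*Proof:* Let $n=N-1$ and $0<\eta\le1/4$. We construct $h$ on $[-1,1]$ while answering the probes, starting with the tangents $-\xi$ and $\xi$ at the endpoints. Repeated slopes and slopes outside $(-1,1)$ can be answered with known points, and so we may assume that they do not occur.

*The first $n-1$ probes.* We maintain points $x_0<\dots<x_m$ and lines $\ell_0,\dots,\ell_m$ with increasing slopes, where $\ell_i$ has been announced as the tangent at $x_i$. The lines $\ell_{i-1}$ and $\ell_i$ cross at an abscissa $o_i\in(x_{i-1},x_i)$, and

$$x_i-o_i<\eta\,(o_{i+1}-x_i),\qquad\text{for }0<i<m. \tag{6}$$

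Given a slope between those of $\ell_{i-1}$ and $\ell_i$, we draw a line of this slope slightly above their crossing. It meets them at abscissas $o'<o''$, which we make so close to $o_i$ that the old inequalities persist. We choose the new point in $(o',o'')$ so close to $o'$ that it satisfies (6) too.

After $n-1$ probes we have $n$ intervals $I_i=[x_{i-1},x_i]$. Put $d_i=o_i-x_{i-1}$. We now fix a sufficiently small $\theta>0$ and define $\tau_i$ by $d_i(\tau_id_i)^p=\theta$.

*The remaining $2n-1$ probes.* On $I_i$, the function will follow $\ell_{i-1}$ up to $v_i=x_{i-1}+\eta d_i$. There its slope jumps by $\tau_i$ or by $3\tau_i$. It continues linearly until it meets $\ell_i$ at a point $t_i>o_i$, and then it follows $\ell_i$. As $\theta\to0$, we have $t_i\to o_i$.

We decide on the jump when the first probe falls into $I_i$. Let its slope exceed that of $\ell_{i-1}$ by $\zeta$.

(i) If $\zeta\le2\tau_i$, we take the jump $3\tau_i$. We cut off the corner at $v_i$ by a very short piece with the requested slope.

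(ii) If $\zeta>2\tau_i$, we take the jump $\tau_i$. We cut off the corner at $t_i$ by a very short piece with the requested slope, and we let $t_i$ denote the left end of this piece. We still have $t_i>o_i$.

In both cases the answer is the midpoint of the short piece. Now $h$ is fixed on $I_i$, and further probes are answered accordingly. If no probe falls into $I_i$, we take the jump $\tau_i$.

*The error of the algorithm.* Some $I_i$ receives at most one of the $2n-1$ probes. If it receives none, or in case (i), the interval $[x_{i-1}+d_i/2,\,x_i]$ remains unsplit. Its weight has a positive limit as $\theta\to0$, and so it exceeds $\theta$.

In case (ii), the left part of $I_i$ contains the jump $\tau_i$ at $v_i$ and a larger jump at $t_i$. Both of its $D$-values are at least $\frac34\tau_id_i$, and its length is at least $d_i$. In every case the total weight is at least $3^{-p}\theta$.

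*A good partition.* We take the knots $t_1,\dots,t_n$, and we set $t_0=x_0$. By (6), the cell $[t_{i-1},t_i]$ has length at most $2d_i$, and its breakpoints at or near $v_i$ lie within distance $3\eta d_i$ of $t_{i-1}$. Their jumps add up to at most $3\tau_i$.

The only other possible breakpoint in this cell is the right end of a short piece starting at $t_{i-1}$. Its contribution to (1) can be made as small as we like. Thus $D(t_{i-1},t_i)\le10\eta\tau_id_i$, and the cell weighs at most $2(10\eta)^p\theta$. The same bound holds for the last cell $[t_n,x_n]$, which has at most a breakpoint of the latter type. The theorem follows by taking $\eta$ small. ■

## 7 Concluding remarks

**Comparison of the partition rules.** In the maximum norm, the chord rule and the maximum error rule are equivalent under the Legendre transform (Rote [1992]). This transform preserves $\varepsilon(I)$, but it exchanges the length of an interval with its slope difference, and so it does not preserve our weights. Theorems 1 and 4 show how far the symmetry is broken: for finite $p$, the chord rule is the only one of the four rules that is close to optimal for every function.

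**The passage to the maximum norm.** A tail of $r$ steps has a length of $R^r$ and a height of order $1/R$. Its weight is negligible precisely when $r<p$. This explains why the number of iterations depends on $\lceil p\rceil$. In the maximum norm, tails with any number of steps are negligible, in agreement with the earlier negative results.

**Open problems.** We have not determined the best constant in place of 5 in theorem 1. For reaching $\mathrm{OPT}_N$ itself, our results place the best factor $d$ between $\lceil p\rceil+2$ and $10(\lceil p\rceil+2)$. For $p>1$, theorem 5 leaves room for algorithms that need fewer probes than the chord rule. It also says nothing about randomized algorithms or about algorithms that may prescribe abscissas.

## References

Peter Binev and Ronald DeVore [2004]
Fast computation in adaptive tree approximation, *Numerische Mathematik* **97**, 193–217.

Andrea Bonito, Albert Cohen, Wolfgang Dahmen, Ronald DeVore, Guergana Petrova, and Jonathan W. Siegel [2026]
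Sampling and reconstruction of convex functions, arXiv:2606.04190.

Constantinos Daskalakis, Ilias Diakonikolas, and Mihalis Yannakakis [2016]
How good is the Chord algorithm?, *SIAM Journal on Computing* **45**, 811–858; arXiv:1309.7084.

Mark J. Eisner and Dennis G. Severance [1976]
Mathematical techniques for efficient record segmentation in large shared databases, *Journal of the ACM* **23**, 619–635.

Pierre Gaillard, Sébastien Gerchinovitz, and Étienne de Montbrun [2023]
Adaptive approximation of monotone functions, arXiv:2309.07530.

Jean Guérin, Patrice Marcotte, and Gilles Savard [2014]
Approximation in $p$-norm of univariate concave functions, *Journal of Optimization Theory and Applications* **161**, 490–505.

Jean-Marie Mirebeau and Albert Cohen [2012]
Greedy bisection generates optimally adapted triangulations, *Mathematics of Computation* **81**, 811–837; arXiv:1101.1452.

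Günter Rote [1992]
The convergence rate of the Sandwich algorithm for approximating convex functions, *Computing* **48**, 337–361; extended version: Report 118, Institut für Mathematik, Technische Universität Graz.
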